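# A Short Proof of the Oracle Property for Ultrahigh-Dimensional Quantile Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the main theorem of Guo, Lv, Yang, Tu and Tian: when local linear estimates of marginal quantile functions are combined by SCAD penalized quantile regression, the oracle weights form a local minimizer with probability tending to one. First, one curvature lemma controls both the marginal fits and the oracle weights. Second, a deterministic inequality for the dual solution of the oracle problem handles all inactive models at once. No covering of the parameter space, convex differencing or limit distribution is needed. The bandwidth condition printed with the original theorem cannot be satisfied. We replace it by a weaker one that can, and keep the original conditions on sparsity, signal strength, tuning parameter and dimension. We assume bounded and conditionally nondegenerate covariates, uniform smoothness, density and eigenvalue bounds, and a weight vector of bounded norm. Some of these assumptions are only implicit in the original.

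**Keywords** Local linear regression, model averaging, oracle property, penalized quantile regression, regression rank scores

**MR(2010) Subject Classification** 62G05, 62G20

## 1 Introduction

When the number of predictors $p_n$ is exponentially large relative to the sample size $n$, a conditional quantile function cannot be estimated without structure. Model averaging supplies such structure by fitting many small models and learning a sparse combination of them. [10] developed this idea for marginal mean regressions, and [16] considered marginal quantile regressions with $p_n^2/n\to0$. Later, Guo, Lv, Yang, Tu and Tian [4] combined marginal varying coefficient quantile models with the SCAD penalty of [2] in ultrahigh dimension.

The main result of [4], its Theorem 3.2, says that the oracle estimator is a local minimizer of the penalized loss with probability tending to one. Let $\omega_{01},\ldots,\omega_{0q_n}$ be the nonzero model weights and $\lambda$ the tuning parameter. Besides regularity conditions, the theorem assumes that, for constants $M>0$ and $0\le 2c_1<c_2<1$,

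$$
\begin{gathered}
q_n=O(n^{c_1}),\qquad \min_{1\le j\le q_n}|\omega_{0j}|\ge Mn^{-(1-c_2)/2},\qquad \lambda=o(n^{-(1-c_2)/2}),\\
q_nn^{-1/2}=o(\lambda),\qquad \log p_n=o(n\lambda^2),\qquad n\lambda^2\to\infty .
\end{gathered}\tag{1.1}
$$

Condition (C7) of [4] also requires the bandwidth $h$ to satisfy

$$
\delta_n:=h^2+(nh)^{-1/2}=o(n^{-1/2}).\tag{1.2}
$$

However, $n^{1/2}\delta_n=n^{1/2}h^2+h^{-1/2}\ge1$ for every $h>0$, so the printed theorem is vacuously true. To obtain a statement with content, we keep (1.1) and replace (1.2) by

$$
(q_n+1)\delta_n=o(\lambda),\qquad \log p_n=o(nh).\tag{1.3}
$$

These conditions follow from (1.1) and (1.2) by direct comparison of rates. They allow the usual bandwidth $h=n^{-1/5}$ together with exponentially large $p_n$.

The proof in [4] follows [17] and [13]. It writes the objective as a difference of convex functions and applies the criterion of [14]. It then controls each inactive subgradient over a ball of weights, using a fine net and Bernstein's inequality, and counts the interpolated observations separately. For the linear model, [3] also localized the oracle estimator to a ball and counted interpolated observations, and showed that an explicit algorithm finds this estimator. Recently, [7] obtained a strong oracle property uniformly over quantile levels.

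In [3, 7, 13, 17] the regressors are observed. In [4] they are estimated from the same responses, so the summands to which its Lemmas 6.2 and 6.3 apply exponential inequalities are not independent.

Our argument differs in three respects. First, we bound the average distance between the dual solution of the oracle problem and the true quantile scores. This distance does not depend on the inactive model under consideration, and the optimality equations bound it in a few lines; see (A.6). This replaces both the net and the count of interpolated observations. Second, one lemma gives the rates in both estimation stages, and the dependence between the stages is handled by bounding the $i$th fitting error without using $Y_i$. Finally, local minimality follows directly from the subgradient inequality. We use no result of [4].

Section 2 describes the two estimation stages and their error bounds. Section 3 states the oracle property, and Section 4 concludes. All proofs are in the Appendix.

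## 2 Semiparametric Model Averaging with a Diverging Number of Weights

Let $(Y_i,Z_i)$, $1\le i\le n$, be independent observations, where the vectors $Z_i=(X_{i1},\ldots,X_{ip_n},U_i)$ have a common law. All laws may depend on $n$, and we write $p=p_n$, $q=q_n$. For fixed $\tau\in(0,1)$, put

$$
\rho(y)=y\{\tau-I(y<0)\},\qquad \psi(y)=\tau-I(y\le0).
$$

The Euclidean norm is $\|\cdot\|$. When a minimizer is not unique, any measurable choice is allowed.

### 2.1 Marginal Quantile Models and Local Linear Estimation

As in [4], the conditional $\tau$th quantile of $Y_i$ given $(X_{ij},U_i)$ is

$$
\mathcal M_{ij}=\alpha_{0j}(U_i)+\alpha_j(U_i)X_{ij}.
$$

The marginal error $\xi_{ij}=Y_i-\mathcal M_{ij}$ satisfies $P(\xi_{ij}\le0\mid X_{ij},U_i)=\tau$. To estimate $\mathcal M_{ij}$, set

$$
z_k=(U_k-U_i)/h,\qquad x_k=(1,X_{kj},z_k,z_kX_{kj})^T,
$$

and define

$$
\hat\beta\in\arg\min_{\beta\in\mathbb R^4}\sum_{k=1}^nK(z_k)\rho(Y_k-x_k^T\beta),\qquad \hat{\mathcal M}_{ij}=x_i^T\hat\beta.\tag{2.1}
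$$

The following conditions are imposed, with constants independent of $i$, $j$ and $n$.

- **(C1)** The $|X_{ij}|$ are bounded, and $\operatorname{Var}(X_{ij}\mid U_i)$ is bounded away from zero.
- **(C2)** The support of $U_i$ is a fixed compact interval $\Omega$, on which its density is bounded away from zero and infinity.
- **(C3)** The functions $\alpha_{0j},\alpha_j$ are twice continuously differentiable on $\Omega$. They and their second derivatives are bounded.
- **(C4)** On some interval $[-2y_0,2y_0]$ with $y_0>0$, the conditional densities of $\xi_{ij}$ given $(X_{ij},U_i)$ and of the error $\varepsilon_i$ in (2.2) given $Z_i$ lie between positive constants $f_0$ and $f_1$.
- **(C5)** The kernel $K$ is a continuous symmetric density with compact support.

These correspond to (C1)–(C5) of [4], except that no density has to be differentiable. Remark 3.3 lists the points that we have made explicit.

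**Theorem 2.1** *Suppose that (C1)–(C5) hold, $h\to0$ and $\log(np)=o(nh)$. There are random variables $R_{ij}\ge0$, $1\le i\le n$, $1\le j\le p$, such that $R_{ij}$ depends only on $U_i$ and the observations other than the $i$th, and*

*(i) $P(|\hat{\mathcal M}_{ij}-\mathcal M_{ij}|\le R_{ij}\text{ for all }i,j)\to1$;*

*(ii) $\max_{i,j}ER_{ij}^2=O(\delta_n^2)$;*

*(iii) $E\max_j n^{-1}\sum_iR_{ij}^2=O(\delta_n^2+n^{-1}\log p)$.*

### 2.2 Oracle Estimator and Its Dual Solution

Put $\mathcal M_{i0}=\hat{\mathcal M}_{i0}=1$ and $\mathcal M_i=(\mathcal M_{i0},\ldots,\mathcal M_{ip})^T$, and define $\hat{\mathcal M}_i$ likewise. A subscript $A$ selects the coordinates $0,\ldots,q$. The optimal weight vector $\omega_0=(\omega_{00},\ldots,\omega_{0q},0,\ldots,0)^T$ is assumed to satisfy

$$
E\{\psi(\varepsilon_i)\mathcal M_i\}=0,\qquad\text{where }\varepsilon_i=Y_i-\mathcal M_i^T\omega_0.\tag{2.2}
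$$

This follows from the assumption in [4] that $P(\varepsilon_i\le0\mid X_{ij},U_i)=\tau$ for every $j$.

The oracle estimator $\hat\omega$ minimizes $\sum_i\rho(Y_i-\hat{\mathcal M}_i^T\omega)$ subject to $\omega_j=0$ for $j>q$. Zero is a subgradient of a convex function at its minimum, so there are numbers $v_i$ with

$$
v_i\in\partial\rho(Y_i-\hat{\mathcal M}_i^T\hat\omega),\qquad \sum_{i=1}^nv_i\hat{\mathcal M}_{iA}=0.\tag{2.3}
$$

Here $\partial\rho(y)$ is $\{\tau\}$ for $y>0$, $\{\tau-1\}$ for $y<0$, and $[\tau-1,\tau]$ for $y=0$. The numbers $v_i+1-\tau$ are the regression rank scores of [5].

Define

$$
\gamma_n=\big(\sqrt{q+1}+\|\omega_0\|_1\big)\delta_n .
$$

Two further conditions are needed.

- **(C6)** The smallest eigenvalue of $E(\mathcal M_{iA}\mathcal M_{iA}^T)$ is bounded away from zero.
- **(C7′)** $\sqrt{q+1}\,\gamma_n\to0$ and $\log(np)=o(nh)$.

Condition (C6) is the lower bound in (C6) of [4]. When $\|\omega_0\|=O(1)$, condition (C7′) follows from (1.1) and (1.3), as shown in the proof of Theorem 3.2.

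**Theorem 2.2** *Under (C1)–(C6) and (C7′), we have*

*(i) $\|\hat\omega-\omega_0\|=O_p(\gamma_n)$;*

*(ii) $n^{-1}\sum_i|v_i-\psi(\varepsilon_i)|=O_p(\gamma_n)$.*

## 3 Nonconvex Penalized Quantile Model Averaging

### 3.1 Penalized Objective Function

The objective function of [4] is

$$
\mathcal Q_n(\omega)=n^{-1}\sum_{i=1}^n\rho(Y_i-\hat{\mathcal M}_i^T\omega)+\sum_{j=1}^pp_\lambda(|\omega_j|),
$$

where $p_\lambda$ is the SCAD penalty with parameter $a>2$. We use only that $p_\lambda(t)=\lambda t$ on $[0,\lambda]$ and that $p_\lambda$ is constant on $[a\lambda,\infty)$. Let $\mathcal B_n(\lambda)$ be the set of local minimizers of $\mathcal Q_n$.

### 3.2 Asymptotic Theory

We first state a general result, in which the norm of the weights enters only through $\gamma_n$.

**Proposition 3.1** *Suppose that (C1)–(C6) and (C7′) hold, $\gamma_n=o(\lambda)$, $\log p=o(n\lambda^2)$, and $\min_{1\le j\le q}|\omega_{0j}|\ge(a+2)\lambda$ for large $n$. Then, with probability tending to one,*

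$$
\mathcal Q_n(\omega)-\mathcal Q_n(\hat\omega)\ge\frac\lambda2\sum_{j>q}|\omega_j|\qquad\text{whenever }\|\omega-\hat\omega\|_\infty\le\lambda.
$$

The oracle property of [4] is a special case.

**Theorem 3.2** *Suppose that (C1)–(C6), (1.1) and (1.3) hold and that $\|\omega_0\|=O(1)$. Then*

$$
P\{\hat\omega\in\mathcal B_n(\lambda)\}\to1\qquad\text{as }n\to\infty.
$$

**Remark 3.3** Conditions (1.1) and (1.2) give (1.3) without appeal to their inconsistency, since

$$
(q+1)\delta_n=o\{(q+1)n^{-1/2}\}=o(\lambda),\qquad \frac{\log p}{nh}\le\delta_n^2\log p=o(\lambda^2)=o(1).
$$

We read the bounded support in (C2) as an interval. We have also stated three requirements that are absent from the printed conditions of [4] but underlie its proof.

- The bounds in (C3) are uniform in $j$. The proof in [4] treats the marginal fits as uniformly bounded and uniformly accurate.
- The conditional variance in (C1) is bounded below. The proof in [4] inverts the local design matrices $D_j(u)$ and uses the resulting rate uniformly in $j$ and $u$.
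- The weights have bounded norm. The estimate (A.15) in [4] needs a restriction on their size. By (C6), ours holds whenever $E(\mathcal M_i^T\omega_0)^2=O(1)$, and Proposition 3.1 also allows growing norms.

**Remark 3.4** The hypotheses of Theorem 3.2 can be met. Let $\tau=1/2$ and $Y=U+(1+U)X_1+\varepsilon$, where $U$ is uniform on $[0,1]$, the $X_j$ are uniform on $[-1,1]$, $\varepsilon$ is standard normal, and all are independent. The first marginal median is $U+(1+U)X_1$, the others equal $U$, and $\omega_0=(0,1,0,\ldots,0)^T$. All conditions hold with $h=n^{-1/5}$, $\lambda=n^{-1/4}$, $c_1=0$, $c_2=3/4$ and $\log p=o(n^{1/2})$.

## 4 Conclusions

We have proved the oracle property of [4] under its rate conditions (1.1), the attainable bandwidth condition (1.3), and the regularity conditions of Theorem 3.2. The main simplification is to compare the dual solution with the true scores once, before looking at any inactive model. The $\sqrt{q/n}$ rate and the asymptotic normality asserted in Theorem 2.2 of [4] are not needed, and we make no claim about them.

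## Appendix

Below, $c$ and $C$ are positive constants that may change between occurrences, $n$ is large, and $t_+=\max(t,0)$. We use three standard inequalities.

**(T1)** *Symmetrization and contraction* ([9], Lemma 6.3 and Theorem 4.12). Let $(x_k,e_k)$ be independent with $x_k$ bounded, and let $\sigma_k$ be independent uniform signs, independent of these pairs. If $\phi_k(t,e)$ is measurable and 1-Lipschitz in $t$, with $\phi_k(0,e)=0$, then

$$
E\sup_{\|\theta\|=r}\Big|\sum_k\{\phi_k(x_k^T\theta,e_k)-E\phi_k(x_k^T\theta,e_k)\}\Big|\le4r\,E\Big\|\sum_k\sigma_kx_k\Big\|.
$$

**(T2)** *Bounded differences* ([11]). Let $G$ be a function of $N$ independent variables that changes by at most $L$ when one variable changes. Then $P(G>EG+t)\le\exp\{-2t^2/(NL^2)\}$ for $t>0$.

**(T3)** *Chernoff's bound* (see [11]). A binomial variable with mean $m$ lies in $[m/2,2m]$ with probability at least $1-2e^{-m/8}$.

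The following lemma serves both estimation stages. Its ingredients are familiar: the identity of [8], and contraction for the check loss as in [1]. We combine it with localization by convexity, as in [12].

**Lemma A.1** *Let $(x_k,e_k)$, $1\le k\le N$, be independent, with $\|x_k\|\le b$ and with the conditional density of $e_k$ given $x_k$ at least $f_0$ on $[-y_0,y_0]$. Let $w_k\in[0,1]$ and $\kappa>0$ be constants such that*

$$
N^{-1}\sum_kw_kE(x_kx_k^T)\succeq\kappa I,\qquad \Big\|N^{-1}\sum_kw_kE\{\psi(e_k)x_k\}\Big\|\le\mu.
$$

*Put $c_*=f_0\kappa/6$ and $D(\theta)=N^{-1}\sum_kw_k\{\rho(e_k-x_k^T\theta)-\rho(e_k)\}$. If $(\mu+4bN^{-1/2})/c_*\le r\le y_0/b$, then*

$$
P\Big\{\min_{\|\theta\|=r}D(\theta)<c_*r^2\Big\}\le\exp\{-Nc_*^2r^2/(2b^2)\}.
$$

*Proof* For $|t|\le y_0$,

$$
E\{\rho(e_k-t)-\rho(e_k)\mid x_k\}=\int_0^t\{P(e_k\le y\mid x_k)-\tau\}\,dy\ge\tfrac12f_0t^2-tE\{\psi(e_k)\mid x_k\}.
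$$

Hence $ED(\theta)\ge3c_*r^2-\mu r$ when $\|\theta\|=r$. Let $G=\sup_{\|\theta\|=r}|D(\theta)-ED(\theta)|$. By (T1), $EG\le4brN^{-1/2}$. By (T2) with $L=2br/N$, we have $G\le EG+c_*r^2$ except with the stated probability. In that case, on the whole sphere,

$$
D(\theta)\ge2c_*r^2-(\mu+4bN^{-1/2})r\ge c_*r^2.\qquad\square
$$

**Proof of Theorem 2.1** After rescaling $h$ by a constant, assume that $K$ is supported in $[-1,1]$. Choose an interval $I_0\subset(0,1)$, of length $3\ell>0$, on which $K\ge c$.

Let $\mathcal E$ be the event that every interval $I\subset\Omega$ of length $|I|\ge\ell h$ contains between $cn|I|$ and $Cn|I|$ of the $U_k$. Divide $\Omega$ into equal cells of length between $\ell h/8$ and $\ell h/4$. Each such $I$ contains cells of total length at least $|I|/2$ and is covered by cells of total length at most $2|I|$. Thus (C2) and (T3) give $P(\mathcal E^c)\le Ch^{-1}e^{-cnh}\to0$. We condition on $\mathcal U=(U_1,\ldots,U_n)$ and work on $\mathcal E$.

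*Step 1: Lemma A.1 applies in each window.* Fix $i,j$ and use the notation of (2.1). Let

$$
J=\{k\ne i:|U_k-U_i|\le h\},\qquad N=|J|\asymp nh,\qquad w_k=K(z_k)/\max K.
$$

By (C1), there is a constant $b$ with $\|x_k\|\le b$ for $k\in J\cup\{i\}$.

One of the intervals $U_i\pm hI_0$ lies in $\Omega$. By symmetry of $K$, suppose it is $U_i+hI_0$. Each outer third of $I_0$ then contains at least $cnh$ of the $z_k$, $k\in J$. These thirds are a distance $\ell$ apart, so for any unit vector $(t_1,t_2)$ we have $|t_1+t_2z|\ge c$ throughout at least one of them. Therefore $N^{-1}\sum_Jw_k(1,z_k)^T(1,z_k)\succeq cI$. Moreover,

$$
E(x_kx_k^T\mid\mathcal U)=(1,z_k)^T(1,z_k)\otimes E\{(1,X_{kj})^T(1,X_{kj})\mid U_k\}.
$$

By (C1), the last factor has bounded trace and determinant at least $c$. The eigenvalue hypothesis of the lemma therefore holds with a constant $\kappa$.

Let $\beta_0=(\alpha_{0j},\alpha_j,h\alpha_{0j}',h\alpha_j')^T$, evaluated at $U_i$, and put $e_k=Y_k-x_k^T\beta_0$. For $k\in J$, Taylor's theorem shows that $e_k-\xi_{kj}$ is a function of $X_{kj}$ bounded by $Ch^2$. By (C4), the other hypotheses of the lemma hold with $\mu=Ch^2$.

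*Step 2: an error bound that omits $Y_i$.* Let $D$ be the function in the lemma, with the sum taken over $J$. The objective (2.1) is no larger at $\hat\beta$ than at $\beta_0$, and its $i$th term, divided by $\max K$, is $b$-Lipschitz. Hence $ND(\hat\beta-\beta_0)\le b\|\hat\beta-\beta_0\|$. Since $x_i^T\beta_0=\mathcal M_{ij}$,

$$
|\hat{\mathcal M}_{ij}-\mathcal M_{ij}|\le bV_{ij},\qquad V_{ij}:=\sup\{\|\theta\|:ND(\theta)\le b\|\theta\|\}.
$$

The function $D$ is convex and $D(0)=0$. So if $V_{ij}>r$, some $\theta$ of norm $r$ has $D(\theta)\le br/N$. For $r$ in the range of the lemma, $br/N<c_*r^2$. Thus there are constants $c_3,C_3>0$ such that

$$
P(V_{ij}>r\mid\mathcal U)\le e^{-2c_3nhr^2}\qquad\text{for }C_3\delta_n\le r\le r_0:=y_0/b.\tag{A.1}
$$

Set $W_{ij}=\{\min(V_{ij},r_0)-C_3\delta_n\}_+$ on $\mathcal E$ and $W_{ij}=0$ otherwise. Define

$$
R_{ij}=b(C_3\delta_n+W_{ij}),
$$

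which depends on the $i$th observation only through $U_i$. The inequalities in (i) hold on $\mathcal E$ unless some $V_{ij}$ exceeds $r_0$. This has probability at most $np\,e^{-2c_3nhr_0^2}\to0$, which proves (i).

By (A.1), $P(W_{ij}>t\mid\mathcal U)\le e^{-2c_3nht^2}$ for all $t\ge0$. Integration gives

$$
E\{\exp(c_3nhW_{ij}^2)\mid\mathcal U\}\le2,\tag{A.2}
$$

and (ii) follows.

*Step 3: averaging over $i$.* We use the device of [6] for sums of dependent variables. On $\mathcal E$, no closed interval of length $2h$ contains more than $m=\lceil Cnh\rceil$ of the $U_i$. Sort the $U_i$ and form $m$ classes according to rank modulo $m$. Points in one class are more than $2h$ apart. Their windows are disjoint, so for fixed $j$ their $W_{ij}$ are independent given $\mathcal U$.

Each class has at most $n/m+1$ members. Convexity of the exponential and (A.2) yield

$$
E\exp\Big(\frac{c_3nh}{m}\sum_iW_{ij}^2\Big)\le\frac1m\sum_{\text{classes }\mathcal C}E\exp\Big(c_3nh\sum_{i\in\mathcal C}W_{ij}^2\Big)\le2^{n/m+1}.
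$$

Sum over $j$, take logarithms and apply Jensen's inequality. Since $m\asymp nh$, we obtain $E\max_j\sum_iW_{ij}^2\le C(\log p+h^{-1})$, which proves (iii). $\square$

**Proof of Theorem 2.2** Condition (C7′) implies $h\to0$, so Theorem 2.1 applies. In this proof write

$$
x_i=\mathcal M_{iA},\quad \hat x_i=\hat{\mathcal M}_{iA},\quad \eta_i=(\hat x_i-x_i)^T\omega_{0A},\quad \psi_i=\psi(\varepsilon_i),\quad \gamma=\gamma_n.
$$

By (C1) and (C3), $\|x_i\|\le b:=C\sqrt{q+1}$. We have $b\gamma\to0$ by (C7′), and $bn^{-1/2}=o(\gamma)$ because $n\delta_n^2\ge1/h$. We first show that

$$
\begin{gathered}
H:=n^{-1}\sum_i\|\hat x_i-x_i\|=O_p(\gamma),\qquad S:=\Big\|n^{-1}\sum_i\psi_i\hat x_i\Big\|=O_p(\gamma),\\
T:=n^{-1}\sum_i(\gamma+|\eta_i|-|\varepsilon_i|)_+=O_p(\gamma^2).
\end{gathered}\tag{A.3}
$$

On the event in Theorem 2.1(i),

$$
\|\hat x_i-x_i\|\le\Big(\sum_{j=1}^qR_{ij}^2\Big)^{1/2},\qquad |\eta_i|\le\Gamma_i:=\sum_{j=1}^q|\omega_{0j}|R_{ij}.
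$$

Both upper bounds have second moment at most $C\gamma^2$, by Theorem 2.1(ii) and Minkowski's inequality. This gives the bound on $H$. By (2.2), $E\|n^{-1}\sum_i\psi_ix_i\|^2\le b^2/n$, so $S\le H+O_p(bn^{-1/2})=O_p(\gamma)$.

By (C4), $P(|\varepsilon_i|\le y\mid Z_i)\le Cy$ for all $y\ge0$. Integration gives $E\{(t-|\varepsilon_i|)_+\mid Z_i\}\le Ct^2$ for $t\ge0$. Since $\Gamma_i$ and $\varepsilon_i$ are independent given $Z_i$,

$$
E(\gamma+\Gamma_i-|\varepsilon_i|)_+\le CE(\gamma+\Gamma_i)^2\le C\gamma^2.
$$

Markov's inequality completes the proof of (A.3).

(i) The vector $\hat\theta=\hat\omega_A-\omega_{0A}$ minimizes the convex function

$$
L(\theta)=n^{-1}\sum_i\rho(\varepsilon_i-\eta_i-\hat x_i^T\theta).
$$

For real $\varepsilon,\eta,t$, convexity and the formula $\rho(y)=|y|/2+(\tau-1/2)y$ give, respectively,

$$
\begin{aligned}
\rho(\varepsilon-\eta-2t)+\rho(\varepsilon+\eta)&\ge2\rho(\varepsilon-t),\\
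\rho(\varepsilon-\eta)+\rho(\varepsilon+\eta)&=2\rho(\varepsilon)+(|\eta|-|\varepsilon|)_+.
\end{aligned}
$$

Subtract, take $(\varepsilon,\eta,t)=(\varepsilon_i,\eta_i,\hat x_i^T\theta)$, and average over $i$. Since $\rho$ is 1-Lipschitz,

$$
L(2\theta)-L(0)\ge2D(\theta)-2H\|\theta\|-T,\tag{A.4}
$$

where $D$ is the function of Lemma A.1 for the independent pairs $(x_i,\varepsilon_i)$ with $w_i=1$.

By (2.2), (C4) and (C6), the lemma applies with $\mu=0$. For fixed $B>0$, the radius $r=B\gamma$ is admissible for large $n$, and $\min_{\|\theta\|=r}D(\theta)\ge c_*r^2$ with probability tending to one. If also $\|\hat\theta\|\ge2r$, convexity gives a $\theta$ of norm $r$ with $L(2\theta)\le L(0)$. By (A.4),

$$
P(\|\hat\theta\|\ge2B\gamma)\le P\big(2c_*B^2\le2BH/\gamma+T/\gamma^2\big)+o(1).
$$

By (A.3), the upper limit in $n$ of the right side tends to zero as $B\to\infty$. This proves (i).

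(ii) Put $\Delta_i=\eta_i+\hat x_i^T\hat\theta$ and $g_i=|\psi_i-v_i|\in[0,1]$. Then $v_i\in\partial\rho(\varepsilon_i-\Delta_i)$. If $v_i<\psi_i$, we must have $0<\varepsilon_i\le\Delta_i$. If $v_i>\psi_i$, we must have $\Delta_i\le\varepsilon_i\le0$. In all cases,

$$
g_i|\varepsilon_i|\le(\psi_i-v_i)\Delta_i\le g_i|\eta_i|+(\psi_i-v_i)\hat x_i^T\hat\theta.
$$

Average over $i$. Since $\sum_iv_i\hat x_i=0$ by (2.3),

$$
n^{-1}\sum_ig_i(|\varepsilon_i|-|\eta_i|)\le S\|\hat\theta\|.\tag{A.5}
$$

Also $n^{-1}\sum_ig_i(\gamma+|\eta_i|-|\varepsilon_i|)\le T$, because $0\le g_i\le1$. Adding this to (A.5) gives the deterministic inequality

$$
\frac\gamma n\sum_i|\psi_i-v_i|\le T+S\|\hat\theta\|.\tag{A.6}
$$

The right side is $O_p(\gamma^2)$ by (A.3) and (i). $\square$

**Proof of Proposition 3.1** As in [3, 17], we check that the inactive subgradients are small and the active weights are large. Let $s_j=n^{-1}\sum_iv_i\hat{\mathcal M}_{ij}$. By (2.3), $s_j=0$ for $j\le q$. Since $|v_i|\le1$ and $|\mathcal M_{ij}|\le C$,

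$$
|s_j|\le\Big|n^{-1}\sum_i\psi(\varepsilon_i)\mathcal M_{ij}\Big|+\frac Cn\sum_i|v_i-\psi(\varepsilon_i)|+\frac1n\sum_i|\hat{\mathcal M}_{ij}-\mathcal M_{ij}|.
$$

The first sum has independent, bounded and centered terms. By (T2), the probability that the first term exceeds $\lambda/4$ for some $j>q$ is at most $2p\,e^{-cn\lambda^2}$. This tends to zero, because $\log p=o(n\lambda^2)$ and $\gamma_n=o(\lambda)$ forces $n\lambda^2\to\infty$.

The second term is $O_p(\gamma_n)$ by Theorem 2.2(ii). The maximum over $j$ of the third is $O_p(\delta_n+\sqrt{\log p/n})$, by Theorem 2.1(i), (iii) and the Cauchy–Schwarz inequality. Both are $o_p(\lambda)$. Together with Theorem 2.2(i), this shows that, with probability tending to one,

$$
\max_{j>q}|s_j|\le\lambda/2,\qquad \min_{1\le j\le q}|\hat\omega_j|\ge(a+1)\lambda.
$$

On this event, let $\|\omega-\hat\omega\|_\infty\le\lambda$. Each active coordinate has the same penalty at $\omega$ as at $\hat\omega$, and each inactive coordinate has penalty $\lambda|\omega_j|$. The subgradient inequality for $\rho$ now gives

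$$
\mathcal Q_n(\omega)-\mathcal Q_n(\hat\omega)\ge-\sum_{j>q}s_j\omega_j+\lambda\sum_{j>q}|\omega_j|\ge\frac\lambda2\sum_{j>q}|\omega_j|.\qquad\square
$$

**Proof of Theorem 3.2** Since $\|\omega_0\|_1\le\sqrt{q+1}\,\|\omega_0\|$, condition (1.3) gives

$$
\gamma_n\le\sqrt{q+1}\,\gamma_n\le C(q+1)\delta_n=o(\lambda)=o(1).
$$

Also $(nh)^{-1/2}\le\delta_n=o(n^{-(1-c_2)/2})$, so $\log n=o(nh)$. Thus (C7′) holds. Finally, (1.1) gives $\log p=o(n\lambda^2)$ and $\min_{1\le j\le q}|\omega_{0j}|/\lambda\to\infty$. Proposition 3.1 applies. $\square$
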